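# Conditions for ergodicity in Nosé–Hoover replica-exchange molecular dynamics

Claude

*Autonomous unpublished manuscript*

We study replica-exchange molecular dynamics (REMD) in which two or more replicas follow exact Nosé–Hoover flows and exchange states, without rescaling, by the Metropolis rule. Cooke and Schmidler [J. Chem. Phys. **129**, 164112 (2008)] stated that this algorithm is never ergodic for an unbounded potential. We show that the statement is false in general and replace it by a criterion. Call a function of positions and momenta *persistent* if it is unchanged by free flight, by kicks along the force, and by dilation of the momenta. For a smooth confining potential, a nonconstant persistent function makes REMD nonergodic for every temperature ladder and every distribution of swap intervals. If there is no such function, REMD is ergodic whenever the intervals are not confined to a lattice. Our main theorem establishes the same converse for a *fixed*, sufficiently short interval, for analytic potentials satisfying a growth condition and a rank condition. The swap step is then the only source of randomness. In particular, under analyticity and the growth condition, one critical point with distinct nonzero Hessian eigenvalues suffices for ergodicity at short intervals, in any dimension. A Gaussian target is sampled ergodically at short intervals if and only if its frequencies are distinct.

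## I. INTRODUCTION

Replica-exchange molecular dynamics (REMD) [1] runs several constant-temperature simulations in parallel and occasionally swaps their states. The temperatures are often maintained by the deterministic Nosé–Hoover thermostat [2,3], which need not be ergodic on its own. Legoll, Luskin, and Moeckel [4] proved that it fails for the harmonic oscillator at large thermostat mass. It is therefore natural to ask whether the random acceptance of swaps can repair the thermostat.

Cooke and Schmidler [5] gave a negative answer. Their Theorem 5.2 asserts that Nosé–Hoover REMD is nonergodic for every unbounded potential. The proof treats an extended energy as a constant of motion, but that quantity is not conserved. We will see that the conclusion holds for some potentials and fails for others, including the one-dimensional harmonic oscillator.

Earlier ergodicity results for this thermostat use a continuous source of noise. Leimkuhler, Noorizadeh, and Theil [6] add white noise to the thermostat variable and verify Hörmander's condition for harmonic systems with distinct frequencies. Herzog [7] treats Brownian forcing of the momenta. Bracket conditions also govern flows that are switched at exponentially distributed times [8,9]. These arguments rest on transition probabilities with an absolutely continuous part. When swaps are attempted at fixed intervals, as in Ref. 5, REMD can reach only countably many states from a given start, so no such part exists.

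In this paper we identify the obstruction to ergodicity. It consists of the nonconstant functions preserved separately by free flight, force kicks, and momentum dilation. These functions obstruct ergodicity for every distribution of swap intervals. For nonlattice intervals and any smooth confining potential, they are the only obstruction (Theorem 5.1). Our main result is that they remain the only obstruction at short fixed intervals, provided the potential is analytic and satisfies the growth and rank conditions of Sec. VI (Theorem 6.4). The criterion does not involve the temperatures or the thermostat mass, although the permitted interval may depend on them.

After specifying the algorithm, we reduce its ergodicity to that of a group of diffeomorphisms and study the associated Lie algebra. We then prove the criterion for nonlattice intervals and for fixed intervals in turn. We finish with examples, including the Gaussian targets of Ref. 5.

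## II. NOSÉ–HOOVER REPLICA EXCHANGE

We use mass-weighted coordinates and set $k_B=1$. The configuration space $\mathcal Q\subseteq\mathbb R^n$ is open and connected. There are $k\ge2$ temperatures $0<T_1<\dots<T_k$ and one thermostat mass $Q>0$. Throughout, the potential $U$ is smooth and *confining*: its sublevel sets are compact and $\int_{\mathcal Q}e^{-U/T_k}dq<\infty$.

A replica has state $x=(z,\zeta)\in\mathcal X=\mathcal Q\times\mathbb R^n\times\mathbb R$, where $z=(q,p)$. At temperature $T$ it obeys

$$\dot q=p,\qquad \dot p=-\nabla U(q)-\zeta p,\qquad \dot\zeta=(|p|^2-nT)/Q. \tag{1}$$

Put $K=|p|^2$ and introduce the vector fields

$$A=p\cdot\partial_q,\qquad B=-\nabla U\cdot\partial_p,\qquad D=p\cdot\partial_p,\qquad Z=\partial_\zeta .$$

The first three generate free flight, force kicks, and momentum dilation. The vector field of Eq. (1) is

$$X_T=A+B-\zeta D+Q^{-1}(K-nT)Z. \tag{2}$$

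For the extended energy $E=U+K/2+Q\zeta^2/2$, direct calculation gives

$$X_TE=-nT\zeta,\qquad \operatorname{div}X_T=-n\zeta. \tag{3}$$

Thus $E$ is not conserved, and this is where the proofs of Lemma 5.1 and Theorem 5.2 of Ref. 5 break down. Equation (3) has two further consequences. First, $|\dot E|\le C(E-\min U)^{1/2}$, so solutions exist for all positive and negative times. Second, $\operatorname{div}(e^{-E/T}X_T)=0$, so the flow preserves the Boltzmann measure $\pi_T\propto e^{-E/T}dx$ [3].

The state of REMD is $\mathbf x=(x_1,\dots,x_k)\in M=\mathcal X^k$. Let $\mu$ be a probability distribution on $(0,\infty)$. One iteration proceeds as follows.

1. Draw $t\sim\mu$ and run each replica $i$ at temperature $T_i$ for time $t$.
2. Draw a pair $(i,j)$ from a fixed distribution. The pairs of positive probability must form a connected graph on $\{1,\dots,k\}$. Idle proposals $i=j$ are allowed.
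3. Apply the exchange $s_{ij}$ of $x_i$ and $x_j$ with probability
$$\alpha_{ij}(\mathbf x)=\min\left\{1,\exp\left[(T_i^{-1}-T_j^{-1})(E(x_i)-E(x_j))\right]\right\}.$$

The resulting kernel $P$ preserves $\pi=\prod_i\pi_{T_i}$. The algorithm of Ref. 5 is the case in which $\mu$ is a point mass.

The closed subgroup of $\mathbb R$ generated by the support of $\mu$ is either $\tau\mathbb Z$ for some $\tau>0$ or all of $\mathbb R$. In the latter, *nonlattice*, case we set $\tau=0$. We call $\tau$ the *span* of the schedule. A fixed interval is its own span. An interval chosen at random from $\{r\Delta t,(r+1)\Delta t\}$ has span $\Delta t$, however large the integer $r$ may be.

## III. ERGODICITY AND INVARIANT FUNCTIONS

Equalities between measurable functions are understood almost everywhere. A bounded measurable $f$ is *invariant* if $Pf=f$, and REMD is *ergodic* if every invariant function is constant. By Birkhoff's theorem, ergodicity is equivalent to the following property: for each $f\in L^1(\pi)$ and almost every initial state, the averages of $f$ along the chain converge almost surely to $\int f\,d\pi$.

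For a vector field $Y$ on $\mathcal X$, write $Y^{(i)}$ for its copy acting on replica $i$. For a permutation $\sigma$ of $\{1,\dots,k\}$, let $\Phi_\sigma^t$ be the flow of

$$X_\sigma=\sum_iX_{T_{\sigma(i)}}^{(i)},$$

and write $\Phi^t=\Phi^t_{\mathrm{id}}$. For $\tau>0$, let $\Gamma_\tau$ be the countable group generated by the maps $\Phi_\sigma^\tau$. Let $\Gamma_0$ be the group generated by all $\Phi_\sigma^t$, $t\in\mathbb R$.

**Lemma 3.1:** *For a schedule of span $\tau\ge0$, a bounded measurable function is invariant if and only if it is symmetric in the replicas and unchanged by $\Gamma_\tau$.*

*Proof:* Sufficiency is clear. Suppose $Pf=f$, and let $\mathbf x^0,\mathbf x^1$ be consecutive states of the stationary chain. Then

$$\mathbb E\,[f(\mathbf x^1)-f(\mathbf x^0)]^2=2\int f\,(f-Pf)\,d\pi=0 .$$

Consider a pair $i\ne j$ that is proposed with positive probability. Since $\alpha_{ij}>0$ everywhere, for $\mu$-almost every $t$ we have

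$$f\circ s_{ij}=f\circ\Phi^{-t}\ \text{ on }M,\qquad f=f\circ\Phi^{-t}\ \text{ on }\{\alpha_{ij}<1\}.$$

For almost every $\mathbf x$, either $\mathbf x$ or $s_{ij}\mathbf x$ lies in $\{\alpha_{ij}<1\}$. In both cases $f(\mathbf x)=f(s_{ij}\mathbf x)$. The proposed exchanges generate all permutations, so $f$ is symmetric, and $f\circ\Phi^t=f$ for $\mu$-almost every $t$.

The times with this property form a closed group, because the flow acts continuously on $L^2(\pi)$. Finally, the flows $\Phi_\sigma^t$ are the conjugates of $\Phi^t$ by permutations. □

## IV. THE LIE ALGEBRA OF THE REPLICA FLOWS

By Eq. (2), changing the temperature adds a multiple of $Z$ to the vector field. Swaps therefore act in the same direction as the noise of Ref. 6. We must follow their effect for a general potential, and we must also separate the replicas from one another.

Define the real Lie algebras

$$\mathfrak g=\operatorname{Lie}\{X_\sigma\},\qquad \mathfrak w=\operatorname{Lie}\{X_{T_1},\dots,X_{T_k}\},\qquad \mathfrak s=\operatorname{Lie}\{A,B,D\},$$

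and let $\mathfrak h=\{Y:Y^{(1)}\in\mathfrak g\}$. By symmetry, $Y\in\mathfrak h$ implies $Y^{(i)}\in\mathfrak g$ for every $i$. Each element of $\mathfrak g$ is a sum of one-replica fields, and taking the first summand is a homomorphism of $\mathfrak g$ onto $\mathfrak w$. Hence $\mathfrak h$ is an ideal of $\mathfrak w$.

Let $\mathcal F$ be the smallest linear space of functions of $z$ that contains $K$ and is closed under the derivations $A$ and $B$. For example, it contains $BK=-2p\cdot\nabla U$ and $B^2K=2|\nabla U|^2$. It is spanned by functions that are homogeneous polynomials in $p$.

**Lemma 4.1:** *Let $\phi\in\mathcal F$, $Y\in\mathfrak s$, and $\eta=\zeta-\zeta_0$ with $\zeta_0$ constant. Then $\eta Y\in\mathfrak w$, and $\mathfrak h$ contains*

$$\phi Z,\qquad \phi Y-\eta\,(Y\phi)Z,\qquad K\phi Z. \tag{4}$$

*Proof:* We use the following observation twice. Suppose a Lie algebra contains $V$ and a finite sum of eigenvectors of $\operatorname{ad}V$ with distinct eigenvalues. Applying polynomials in $\operatorname{ad}V$ shows that it contains each summand.

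Differences of the fields $X_T$ give $Z\in\mathfrak w$, and $[Z,X_T]=-D$. The fields

$$B,\qquad \zeta D+(nT/Q)Z,\qquad A,\qquad KZ$$

are eigenvectors of $\operatorname{ad}D$ with eigenvalues $-1,0,1,2$. Thus $\mathfrak w$ contains $\mathfrak s$ and $\eta D$. The fields $Y\in\mathfrak s$ with $\eta Y\in\mathfrak w$ form an ideal of $\mathfrak s$ containing $D$. That ideal also contains $A=[D,A]$ and $B=-[D,B]$, so it equals $\mathfrak s$.

Similarly, differences of the fields $X_\sigma$ give $Z^{(1)}-Z^{(2)}\in\mathfrak g$, and bracketing with $X_{\mathrm{id}}$ gives $D^{(1)}-D^{(2)}\in\mathfrak g$. The component of $X_{\mathrm{id}}$ with eigenvalue $2$ for $\operatorname{ad}(D^{(1)}-D^{(2)})$ is $Q^{-1}(KZ)^{(1)}$. Hence $KZ\in\mathfrak h$.

Since $\mathfrak h$ is an ideal, the identities

$$[Y,\phi Z]=(Y\phi)Z,\qquad [\phi Z,\eta Y]=\phi Y-\eta\,(Y\phi)Z$$

give the first two fields in Eq. (4). In particular, $KD-2\eta KZ\in\mathfrak h$. If $\phi$ is homogeneous of degree $m\ge0$ in $p$, then

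$$[KD-2\eta KZ,\ \phi Z]=(m+2)K\phi Z,$$

which gives the third. □

Call $z=(q,p)$ *nondegenerate* if $p\ne0$ and the differentials $d\phi(z)$, $\phi\in\mathcal F$, span a space of dimension $2n$. Let $M^*\subset M$ be the open set on which every $z_i$ is nondegenerate. On this set we can prescribe both the value and the first derivative of an element of $\mathfrak g$.

**Lemma 4.2:** *Let $\mathbf x\in M^*$, let $v$ be a tangent vector, and let $L$ be a block-diagonal matrix with one block of size $2n+1$ per replica. Then some $Y\in\mathfrak g$ satisfies $Y(\mathbf x)=v$ and $dY(\mathbf x)=L$.*

*Proof:* It suffices to show that $\mathfrak h$ realizes every value and Jacobian matrix at a point $x=(z,\zeta_0)$ with $z$ nondegenerate.

Let $H_\phi=\nabla_p\phi\cdot\partial_q-\nabla_q\phi\cdot\partial_p$ be the Hamiltonian vector field of $\phi$. We have $H_K=2A$, $[A,H_\phi]=H_{A\phi}$, and $[B,H_\phi]=H_{B\phi}$. Therefore

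$$H_\phi\in\mathfrak s\quad\text{for all }\phi\in\mathcal F. \tag{5}$$

The vectors $H_\phi(z)$ span $\mathbb R^{2n}$. By Lemma 4.1, the fields

$$KZ,\qquad KH_\phi-\eta\,(H_\phi K)Z \tag{6}$$

belong to $\mathfrak h$. They are divergence free, and their values at $x$ span $\mathbb R^{2n+1}$.

Let $\mathfrak l$ and $\mathfrak m$ consist of the Jacobians at $x$ of those fields in $\mathfrak h$ and $\mathfrak w$, respectively, that vanish at $x$. Then $\mathfrak l$ is an ideal of the matrix Lie algebra $\mathfrak m$. It remains to show that $\mathfrak l=\mathfrak{gl}_{2n+1}$.

The fields $K(\phi-\phi(z))Z\in\mathfrak h$ show that $\mathfrak l$ contains all off-diagonal matrix units in the last row. The fields $\eta H_\phi\in\mathfrak w$ show that $\mathfrak m$ contains all those in the last column. Together these matrices generate the simple algebra $\mathfrak{sl}_{2n+1}$. Its intersection with $\mathfrak l$ is a nonzero ideal, so $\mathfrak{sl}_{2n+1}\subset\mathfrak l$.

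Finally, $KD-2\eta KZ\in\mathfrak h$ has divergence $nK$, which is nonzero at $x$. Subtract a combination of the fields (6) having the same value at $x$. This gives an element of $\mathfrak l$ with nonzero trace. □

## V. THE OBSTRUCTION TO ERGODICITY

A bounded measurable function $h(q,p)$ is *persistent* if

$$Ah=Bh=Dh=0$$

in the sense of distributions. Equivalently, $h$ is unchanged by the three motions

$$(q,p)\mapsto(q+tp,\,p),\qquad (q,p)\mapsto(q,\,p-t\nabla U(q)),\qquad (q,p)\mapsto(q,\,e^tp),$$

the first being followed only while it stays in $\mathcal Q$. This definition involves only the potential.

Let $\mathcal I$ be the space of bounded measurable symmetric functions $f(z_1,\dots,z_k)$ annihilated by all the fields $A^{(i)}$, $B^{(i)}$, and $D^{(i)}$.

**Theorem 5.1:** *Let $U$ be smooth and confining.*

*(a) For every schedule, all functions in $\mathcal I$ are invariant. If a nonconstant persistent function exists, REMD is not ergodic.*

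*(b) For a nonlattice schedule, the invariant functions are exactly those in $\mathcal I$. REMD is then ergodic if and only if every persistent function is constant.*

*Proof:* (a) By Eq. (2), a function in $\mathcal I$ is annihilated by every $X_\sigma$, so Lemma 3.1 applies. If $h$ is persistent and nonconstant, then $\sum_ih(z_i)$ is a nonconstant element of $\mathcal I$.

(b) Let $f$ be invariant. By Lemma 3.1, it is symmetric and $X_\sigma f=0$ for every $\sigma$. The smooth vector fields annihilating a distribution form a Lie algebra, so all of $\mathfrak g$ annihilates $f$.

In particular, $(KZ)^{(i)}f=0$. Hence $f$ is independent of $\zeta_i$ on $\{p_i\ne0\}$, and therefore almost everywhere. The second field in Eq. (4) now gives

$$(\phi Y)^{(i)}f=0\qquad(\phi\in\mathcal F,\ Y\in\mathfrak s).$$

Take $\phi=K$ when $Y=A$ or $D$, and $\phi=2|\nabla U|^2$ when $Y=B$. In each case the flow of $Y$ preserves $\{\phi\ne0\}$ and fixes every point of $\{\phi=0\}$. Thus $f$ is unchanged by the local flows of $A^{(i)}$, $B^{(i)}$, and $D^{(i)}$, so $f\in\mathcal I$.

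Integrating $f\in\mathcal I$ against a test function of all replicas other than $i$ produces a persistent function of $z_i$. If all persistent functions are constant, $f$ is therefore independent of each $z_i$. □

Symmetries supply persistent functions. For a single thermostat, the associated conservation laws are well known [10].

**Corollary 5.2:** *Suppose $\xi\cdot\nabla U=0$ for a nonzero infinitesimal rigid motion $\xi(q)=Sq+b$, where $S^{\mathsf T}=-S$. Then REMD is nonergodic for every schedule. If there are two linearly independent such motions, almost every trajectory is confined to a level set of an invariant function, and that level set has Boltzmann measure zero.*

*Proof:* The momentum $J=p\cdot\xi(q)$ satisfies $AJ=BJ=0$ and $DJ=J$, so $\operatorname{sign}J$ is persistent. Given two independent momenta, $h=\arctan(J_1/J_2)$ is persistent and has null level sets. By Fubini's theorem, the invariant function $\sum_ih(z_i)$ also has null level sets. □

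## VI. FIXED SWAP INTERVALS

When $\tau>0$, we cannot differentiate an invariant function along the flows. Approximating the flows as $\tau\to0$ is also insufficient by itself, since the invariant sets could change with $\tau$. We now assume that $U$ is real analytic and use two further conditions.

**(H1)** As $U(q)\to\infty$, we have $|\nabla U(q)|\to\infty$ and $\|\nabla^2U(q)\|/|\nabla U(q)|^2\to0$.

**(H2)** At least one point $z$ is nondegenerate in the sense of Sec. IV.

Condition (H1) is the growth condition used for Langevin dynamics by Herzog and Mattingly [11]. Condition (H2) follows from the normal-mode test in Corollary 6.5.

The proof has three steps. Every orbit of $\Gamma_\tau$ visits a fixed compact set. From there, almost every orbit can be steered into a prescribed open set. Inside that set, a measurable invariant set can be magnified until it fills a ball.

### A. Return from high energy

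**Lemma 6.1:** *Under (H1), there is a compact set $\mathcal C\subset M$ that meets every $\Gamma_\tau$-orbit, for all $0<\tau\le1$.*

*Proof:* Put $\mathcal E(\mathbf x)=\sum_iE(x_i)$. On a given orbit, choose $\mathbf x$ at which $\mathcal E$ is within $1$ of its infimum over the orbit. We will bound $\mathcal E(\mathbf x)$. Constants $C$ are independent of $\tau$ and of the orbit.

Choose $\ell\in\tau\mathbb Z\cap[1,2]$. Along the trajectory $\Phi_\sigma^t\mathbf x$, define

$$I_\pm=\int_0^\ell(\ell-t)\sum_iT_{\sigma(i)}|p_i(\pm t)|^2\,dt\ \ge0 .$$

Equations (1) and (3) and Taylor's formula give

$$-1\le\mathcal E(\Phi_\sigma^{\pm\ell}\mathbf x)-\mathcal E(\mathbf x)=\mp n\ell\sum_iT_{\sigma(i)}\zeta_i(0)-\frac nQI_\pm+\frac{n^2\ell^2}{2Q}\sum_iT_i^2 .$$

Adding the two inequalities bounds $I_++I_-$. Taken separately, they bound $|\sum_iT_{\sigma(i)}\zeta_i(0)|$ for every $\sigma$. The vectors $(T_{\sigma(i)})_i$ span $\mathbb R^k$, because their differences span the hyperplane of zero sum and their own sum of entries is positive. Hence $|\zeta_i(0)|\le C$ for all $i$.

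Now take $\sigma=\mathrm{id}$, fix one replica, and drop its index. The preceding bounds and Eqs. (1) and (3) give

$$\int_0^{1/2}|p|^2dt\le C,\qquad |\zeta(t)|\le C,\qquad |E(x(t))-E(x(0))|\le C\qquad(0\le t\le\tfrac12). \tag{7}$$

It remains to find one time in this interval at which $U$ and $p$ are both bounded.

We adapt a test function from Ref. 11. Let $w=\chi(U)\nabla U/|\nabla U|^2$, where the smooth cutoff $\chi$ vanishes below a large value, increases slowly, and equals $1$ above some value $U_*$. Given $\epsilon>0$, condition (H1) lets us choose $\chi$ so that $|w|\le\epsilon$ and $\|dw\|\le\epsilon$ everywhere. Along the trajectory,

$$\frac d{dt}(p\cdot w)=-\chi(U)-\zeta\,p\cdot w+p\cdot(dw)p .$$

Integrate against a fixed smooth probability density $\psi$ supported in $(0,\frac12)$. By Eq. (7),

$$\int\psi\,\chi(U)\,dt=\int\left[(\dot\psi-\psi\zeta)\,p\cdot w+\psi\,p\cdot(dw)p\right]dt\le C\epsilon,$$

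with $C$ independent of $\epsilon$. Fix $\epsilon$ so that $C\epsilon\le1/3$.

Under the measure $\psi\,dt$, the times with $U>U_*$ then have probability at most $1/3$. By Eq. (7), the same is true of the times with $|p|^2>C'$, for a large constant $C'$. At any remaining time, $E$ is bounded by a constant. Equation (7) therefore bounds $E(x(0))$, and we may take $\mathcal C$ to be a sublevel set of $\mathcal E$. □

### B. Steering with a fixed time step

Let $\mathcal R\subset M$ be the open set on which $\mathfrak g$ spans the tangent space. For $Y\in\mathfrak g$, the pullback $((\Phi_\sigma^t)^*Y)(\mathbf x)$ is analytic in $t$. All its derivatives at $t=0$ lie in $\mathfrak g(\mathbf x)=\{Y'(\mathbf x):Y'\in\mathfrak g\}$, so it lies in that space for all $t$. Consequently, the flows preserve $\mathcal R$ and each of its connected components.

**Lemma 6.2:** *Let $U$ be analytic and $\mathcal C\subset M$ compact. Only finitely many components of $\mathcal R$ meet $\mathcal C$. If $\mathcal R_0$ is a component and $V\subset\mathcal R_0$ is nonempty and open, then there is $\tau_1>0$ such that, for $0<\tau<\tau_1$, every $\Gamma_\tau$-orbit meeting $\mathcal C\cap\mathcal R_0$ also meets $V$.*

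The proof is given in Appendix A. The set $\mathcal C\cap\mathcal R_0$ need not be compact. The essential point is that one threshold works arbitrarily close to the set where the brackets lose rank.

### C. Magnification of invariant sets

We next use the density-point method for expanding actions, which goes back to Sullivan (see Ref. 12). The idea of keeping the expansion nearly conformal by controlling a frame is due to Fakhari, Nassiri, and Rajabzadeh [13]. Lemma 4.2 supplies this control for REMD. We write $|\cdot|$ for the Lebesgue measure of a set and $\mathcal B(\mathbf x,r)$ for a Euclidean ball.

**Lemma 6.3:** *Let $V$ be an open ball with $\overline V\subset M^*$. There are $\rho>0$ and $\tau_2>0$ with the following property. For $0<\tau<\tau_2$, every $\Gamma_\tau$-invariant measurable set $\mathcal S$ with $|\mathcal S\cap V|>0$ contains, up to a null set, a ball of radius $\rho$ centered in $\overline V$.*

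*Proof:* Let $\mathcal G$ be the connected group of block-diagonal matrices whose $k$ blocks have positive determinant. The group $\Gamma_0$ acts on $M\times\mathcal G$ by

$$(\mathbf x,F)\mapsto(g(\mathbf x),\,dg(\mathbf x)F).$$

A field $Y\in\mathfrak g$ lifts to $(Y(\mathbf x),dY(\mathbf x)F)$, and lifting preserves brackets. By Lemma 4.2, the lifted fields span the tangent space throughout $M^*\times\mathcal G$.

The Chow–Rashevskii theorem [14] says that any two points of a connected manifold are joined by a finite composition of flows of a bracket-generating family. Fix a relatively compact open neighborhood $\mathcal N$ of the identity in $\mathcal G$. For every $(\mathbf x,F)\in\overline V\times\overline{\mathcal N}$, the theorem gives $g\in\Gamma_0$ with

$$g(\mathbf x)\in V,\qquad dg(\mathbf x)F\in2\mathcal N. \tag{8}$$

These conditions are open, so finitely many maps $g$ suffice.

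In each of these maps, round all flow times to multiples of $\tau$. The rounded maps converge to the original ones in $C^2$ on compact sets as $\tau\to0$. For small $\tau$, we thus obtain a finite subset of $\Gamma_\tau$ that still achieves Eq. (8) at every point of $\overline V\times\overline{\mathcal N}$. Its members have second derivatives bounded independently of $\tau$ on a fixed neighborhood of $\overline V$.

Let $\mathbf x_0\in V$ be a Lebesgue density point of $\mathcal S$. Using Eq. (8) repeatedly, choose $g_1,g_2,\dots$ from this finite set so that $G_j=g_j\circ\dots\circ g_1$ satisfies

$$\mathbf x_j:=G_j(\mathbf x_0)\in V,\qquad L_j:=dG_j(\mathbf x_0)\in2^j\mathcal N .$$

Set $L_0=I$ and define

$$\theta_j(u)=L_j^{-1}\left[g_j(\mathbf x_{j-1}+L_{j-1}u)-\mathbf x_j\right],\qquad \Theta_j=\theta_j\circ\dots\circ\theta_1 .$$

Then $\theta_j(0)=0$, $d\theta_j(0)=I$, and

$$\|d\theta_j(u)-I\|\le C2^j|u|\qquad\text{for }|u|\le2^{-j}/C,$$

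where $C$ is independent of $j$, $\tau$, and $\mathcal S$.

Choose $a>0$ with $e^{4Ca}\le3/2$, and fix $m$. We claim that $\|d\Theta_j-I\|\le1/2$ on $\{|u|\le a2^{-m}\}$ for all $j\le m$. If this holds for all indices below $j$, the intermediate points have norm at most $2a2^{-m}$. The chain rule then gives

$$\|d\Theta_j(u)-I\|\le\prod_{i=1}^j\left(1+2Ca\,2^{i-m}\right)-1\le e^{4Ca}-1\le\tfrac12,$$

which proves the claim by induction. In particular, the image of this ball under $\Theta_m$ contains the concentric ball of half the radius.

Since $G_m(\mathbf x_0+u)=\mathbf x_m+L_m\Theta_m(u)$, the image of $\mathcal B(\mathbf x_0,a2^{-m})$ under $G_m$ contains $\mathcal B(\mathbf x_m,\rho)$, where $\rho>0$ depends only on $a$ and $\mathcal N$. The Jacobian determinant of $G_m$ on the small ball is at most $C'2^{m\dim M}$. Invariance of $\mathcal S$ and the choice of $\mathbf x_0$ give

$$|\mathcal B(\mathbf x_m,\rho)\setminus\mathcal S|\le C'2^{m\dim M}\,|\mathcal B(\mathbf x_0,a2^{-m})\setminus\mathcal S|\longrightarrow0 .$$

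Any limit point of $(\mathbf x_m)$ is the center of the required ball. □

### D. The main theorem

**Theorem 6.4:** *Let $U$ be confining and real analytic, and assume (H1) and (H2). For any $k\ge2$ distinct temperatures and any $Q>0$, there is $\tau_0>0$ such that the following holds for every schedule of span $\tau<\tau_0$, and in particular for every fixed swap interval shorter than $\tau_0$. The invariant functions of REMD are exactly those in $\mathcal I$, and $\pi$ has finitely many ergodic components. REMD is ergodic if and only if every persistent function is constant.*

*Proof:* By (H2), some Jacobian determinant of $2n$ functions in $\mathcal F$ is not identically zero. It is analytic, so $M^*$ has full measure. By Lemma 4.2, $M^*\subset\mathcal R$.

Each component of $\mathcal R$ is preserved by the flows, so it meets the compact set $\mathcal C$ of Lemma 6.1. By Lemma 6.2, there are only finitely many components.

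Fix a component $\mathcal R_0$ and an open ball $V$ with $\overline V\subset\mathcal R_0\cap M^*$. Take $\rho$ from Lemma 6.3. Choose finitely many nonempty open sets $V_l\subset V$ such that every ball of radius $\rho$ centered in $\overline V$ contains one of them. None of these choices depends on $\tau$. For all sufficiently small $\tau>0$, Lemmas 6.1 and 6.2 give

$$\mathcal R_0=\bigcup_{g\in\Gamma_\tau}g(V_l)\qquad\text{for every }l. \tag{9}$$

Let $\mathcal S\subset\mathcal R_0$ have positive measure and be $\Gamma_\tau$-invariant up to null sets. Since $\Gamma_\tau$ is a countable group of diffeomorphisms, we may take $\mathcal S$ to be exactly invariant. Equation (9) implies $|\mathcal S\cap V|>0$. By Lemma 6.3, $\mathcal S$ contains almost all of some $V_l$. Applying Eq. (9) again shows that $\mathcal S$ has full measure in $\mathcal R_0$.

Choose $\tau_0$ so that this argument applies to all components. For $0<\tau<\tau_0$, every $\Gamma_\tau$-invariant function is constant on each component of $\mathcal R$, and hence is $\Gamma_0$-invariant. Conversely, $\Gamma_\tau\subset\Gamma_0$. By Lemma 3.1, all schedules of span less than $\tau_0$, including nonlattice ones, therefore have the same finite-dimensional space of invariant functions. Theorem 5.1(b) identifies this space as $\mathcal I$ and gives the criterion. □

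A single normal-mode calculation can verify both (H2) and the absence of nonconstant persistent functions.

**Corollary 6.5:** *Let $U$ be confining and real analytic, and assume (H1). Suppose either that $n=1$, or that the Hessian of $U$ has $n$ distinct nonzero eigenvalues at some critical point. Then, for any $k\ge2$ distinct temperatures and any $Q>0$, REMD is ergodic for every schedule of sufficiently small span.*

*Proof:* In the second case, place the critical point at the origin and diagonalize the Hessian by an orthogonal change of coordinates. Let its eigenvalues be $\lambda_1,\dots,\lambda_n$. Induction on $m$ gives

$$(AB)^mK=(-2)^m\sum_j\lambda_j^mp_j^2+O(|z|^3),$$

$$B^2(AB)^mK=2(-2)^m\sum_j\lambda_j^{m+2}q_j^2+O(|q|^3).$$

The second function depends only on $q$, because $A$ raises the degree in $p$ by one and $B$ lowers it by one.

Inverting the Vandermonde matrix for $0\le m<n$, we find in $\mathcal F$ functions of the form $p_j^2+O(|z|^3)$ and functions $u_j(q)=q_j^2+O(|q|^3)$. Their joint Jacobian determinant has leading term $\pm4^n\prod_jq_jp_j$, so (H2) holds. Likewise, the gradients $\nabla u_j$ are independent on an open subset of $\mathcal Q$ of full measure.

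When $n=1$, the functions $K$ and $u_1=2(U')^2$ give the same two conclusions. Indeed, $(U')^2$ is analytic, vanishes at a minimum of $U$, and is not identically zero.

Now let $h$ be persistent. By Eq. (5), it is annihilated by $H_{u_j}=-\nabla u_j\cdot\partial_p$ for every $j$. Thus $h$ depends only on $q$. The equation $Ah=0$ then gives $\nabla h=0$, so $h$ is constant on the connected set $\mathcal Q$. Theorem 6.4 applies. □

## VII. EXAMPLES

### A. Harmonic oscillators and Gaussian mixtures

Let $U=\frac12q^{\mathsf T}\Lambda q$ with $\Lambda$ positive definite. If $\Lambda$ has a repeated eigenvalue, then $U$ has a rotational symmetry, and Corollary 5.2 gives nonergodicity for every schedule. Otherwise, Corollary 6.5 applies. Thus *REMD for a Gaussian target is ergodic at sufficiently short fixed intervals if and only if its frequencies are distinct.*

In particular, two replicas of the one-dimensional oscillator give a counterexample to Theorem 5.2 of Ref. 5. This includes the large thermostat masses at which each replica alone is provably nonergodic [4].

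Both outcomes occur among the targets of Ref. 5. The isotropic bivariate Gaussian is nonergodic under every schedule. The 50-dimensional Gaussian with random Wishart covariance almost surely has distinct frequencies, so it is ergodic at short intervals. For the equal mixture of unit Gaussians centered at $(0,0)$ and $(8,8)$, a rigid change of coordinates gives

$$U(y)=\tfrac12|y|^2-\log\cosh(4\sqrt2\,y_1)+\text{const}.$$

The Hessian is bounded and the gradient grows linearly, so (H1) holds. At the critical point $y=0$, the Hessian eigenvalues are $-31$ and $1$. This target is therefore also ergodic at short intervals.

### B. An isolated molecule

Consider a molecule in three-dimensional space with its center of mass removed, under a smooth, confining, rotation-invariant potential. Corollary 5.2 applies to the components of angular momentum. The unordered collection of the $k$ angular-momentum directions never changes, and almost every trajectory remains in a null set. For such systems, the conclusion of Ref. 5 holds in a stronger form.

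### C. An obstruction without continuous symmetry

The criterion cannot in general be reduced to the absence of continuous symmetries. Let $s(q)$ be the signed distance to a noncircular ellipse in the plane. For small $a>0$, set

$$\mathcal Q=\{|s|<a\},\qquad U=(a^2-s^2)^{-1}.$$

This potential is analytic and confining. It has no continuous rigid symmetry, since such a symmetry would preserve the ellipse.

Let $e(q)$ be the unit vector obtained by rotating $\nabla s$ through a right angle, and put $J=p\cdot e(q)$. The field $e$ is constant along normal lines, so $(de)p=\kappa(q)(p\cdot e)\nabla s$ for a smooth function $\kappa$. Hence

$$AJ=\kappa\,(p\cdot\nabla s)\,J,\qquad BJ=0,\qquad DJ=J .$$

Thus $\operatorname{sign}J$ is persistent, and REMD is nonergodic for every schedule. This is a smooth analog of one-way transport in billiard channels of constant width [15].

## VIII. DISCUSSION

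Nonergodicity of the individual thermostats does not determine the behavior of replica exchange. Under the hypotheses of Theorem 5.1(b) or Theorem 6.4, swapping destroys every invariant function except those in $\mathcal I$. When a nonconstant persistent function exists, adding replicas or changing the ladder cannot help. When none exists, two replicas suffice, with no refreshment of the momenta.

These results have several limits. The threshold $\tau_0$ comes from compactness arguments, and we obtain neither a numerical value for it nor a convergence rate. We do not prove ergodicity at long fixed intervals or, for lattice schedules, when (H2) fails. Long *random* intervals are covered as soon as their span is small. The theorems concern the exact flow (1), so they do not address the bias of numerical integrators.

Finally, we have used the exchange rule of Ref. 5. Many implementations rescale the momenta and thermostat variables during a swap [1,16]. Functions in $\mathcal I$ are unchanged by such rescaling, so Theorem 5.1(a) and Corollary 5.2 carry over. The converse statements would require a new calculation in place of Sec. IV.

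## APPENDIX A: PROOF OF LEMMA 6.2

We measure errors in a control distance, in which moving in a direction becomes expensive where the brackets nearly fail to span it. The use of exponential coordinates for such distances follows Refs. 17 and 18. In this appendix, $y$ and $y'$ denote points of $M$.

### 1. Finite generation and paths

Every compact subset of $M$ has a neighborhood on which all elements of $\mathfrak g$ are combinations, with smooth coefficients, of finitely many iterated brackets of the $X_\sigma$.

To see this, recall that the ring of convergent power series is Noetherian. Near each point there is therefore an integer $r$ such that every bracket of length $r+1$ is an analytic combination of brackets of length at most $r$. Bracketing these finitely many relations with the generators gives the same conclusion, on the same neighborhood, for all longer brackets. A partition of unity completes the argument.

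Near $\mathcal C$, the set $\mathcal R$ is consequently the nonvanishing set of an analytic function, namely the sum of the squared maximal minors of a finite generating family. Cover $\mathcal C$ by finitely many open balls whose closures lie in this neighborhood. The intersection of each ball with $\mathcal R$ is a bounded semianalytic set, and such sets have finitely many connected components [19]. This proves the first assertion of the lemma.

These finitely many pieces are open and hence path connected. Fix $v\in V$, and join one point of each piece contained in $\mathcal R_0$ to $v$ by a path in $\mathcal R_0$. We obtain a compact set $\mathcal C_1\subset M$, containing $v$, such that every point of $\mathcal C\cap\mathcal R_0$ is joined to $v$ by a path in $\mathcal C_1\cap\mathcal R_0$.

### 2. Uniform coordinates

Choose a compact neighborhood $\mathcal C_2$ of $\mathcal C_1$ and open sets with $\mathcal C_2\subset O'\Subset O\Subset M$. Take generating brackets $Y_1,\dots,Y_N$ near $\overline O$, including the $X_\sigma$ themselves. Write

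$$[Y_l,Y_i]=\sum_m\gamma_{li}^mY_m,\qquad c\cdot Y=\sum_jc_jY_j ,$$

where the functions $\gamma_{li}^m$ are smooth.

Let $\delta(y,y')$ be the infimum of $\int|u(t)|\,dt$ over piecewise smooth paths in $O$ from $y$ to $y'$ with velocity $u(t)\cdot Y$. This distance may be infinite, and it satisfies $|y-y'|\le C\delta(y,y')$. Near each point of $\mathcal R\cap O$, the fields $Y_j$ span the tangent space, so $\delta$ is locally comparable to Euclidean distance.

For $y\in O'$ and $|c|<r_0$, with $r_0$ small, put

$$\Psi_y(c)=\exp(c\cdot Y)(y)\in O .$$

There is a smooth $N\times N$ matrix $W(y,c)$ such that

$$d\Psi_y(c)\,u=\left(W(y,c)u\right)\cdot Y(\Psi_y(c)),\qquad W(y,0)=I. \tag{A1}$$

Indeed, along $y(t)=\exp(t\,c\cdot Y)(y)$, the variation in the direction $u$ equals $b(t)\cdot Y(y(t))$, where

$$\dot b_m=u_m+\sum_{l,i}b_l\,c_i\,\gamma_{li}^m(y(t)),\qquad b(0)=0 .$$

This follows by substitution in the variational equation, and we set $W(y,c)u=b(1)$.

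Decrease $r_0$ so that $\|W\|\le2$ and $\|W^{-1}\|\le2$. Applying Eq. (A1) along a line segment gives

$$\delta(\Psi_y(c),\Psi_y(c'))\le2|c-c'|. \tag{A2}$$

Conversely, a short controlled path starting at $y$ lifts through $\Psi_y$ by solving $\dot c=W(y,c)^{-1}u(t)$ with $c(0)=0$. Therefore, for $0<r\le r_0$,

$$\delta(y,y')<r/2\quad\Longrightarrow\quad y'=\Psi_y(c)\text{ for some }|c|<r. \tag{A3}$$

Both estimates are uniform in $y\in O'$, regardless of the rank of $\mathfrak g$ at $y$.

### 3. Approximation by the discrete group

Regard $\Psi$ as a map on $O'\times\{|c|<r_0\}$. If $X_\sigma=Y_j$, define on this domain the field

$$\widehat X_\sigma=(0,\,W^{-1}e_j),$$

where $e_j$ is the $j$th coordinate vector. By Eq. (A1), it is $\Psi$-related to $X_\sigma$.

Let $\widehat Y_j$ be the same iterated bracket of the $\widehat X_\sigma$ as $Y_j$ is of the $X_\sigma$. It is $\Psi$-related to $Y_j$ and leaves $y$ fixed. Choose $0<r<r_0$ so that, for $|c|\le r$, the flow of $c\cdot\widehat Y$ starting in $\mathcal C_2\times\{0\}$ exists up to time one. Then

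$$\Psi\left(\exp(c\cdot\widehat Y)(y,0)\right)=\Psi_y(c).$$

We use the following standard consequence of the product and commutator formulas for flows [20]. The time-one map of a field in the Lie algebra generated by a family of smooth fields can be approximated by finite compositions of flows of that family, uniformly on any compact set on which it is defined.

Given $\epsilon>0$, apply this fact to $c\cdot\widehat Y$ for each $c$ in a finite $\epsilon/4$-net of $\{|c|\le r\}$. Round the finitely many flow times to multiples of $\tau$. For all sufficiently small $\tau$, the resulting errors on $\mathcal C_2\times\{0\}$ are less than $\epsilon/4$. Projecting by $\Psi$ and using Eq. (A2) twice, we obtain $\tau_1>0$ such that, for $0<\tau<\tau_1$,

$$\text{for all }y\in\mathcal C_2\text{ and }|c|\le r,\text{ some }g\in\Gamma_\tau\text{ satisfies }\ \delta(g(y),\Psi_y(c))<\epsilon. \tag{A4}$$

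### 4. Following a path

Choose $\epsilon<r/4$ so small that the $\delta$-ball of radius $\epsilon$ about any point of $\mathcal C_1$ lies in $\mathcal C_2$, and the one about $v$ lies in $V$. Take the corresponding $\tau_1$, and let $0<\tau<\tau_1$.

Let $y_0\in\mathcal C\cap\mathcal R_0$, and join it to $v$ by a path in $\mathcal C_1\cap\mathcal R_0$. This path is continuous for $\delta$. It therefore contains points $v_0=y_0,v_1,\dots,v_m=v$ with $\delta(v_j,v_{j+1})<r/4$.

Suppose we have found $y_j\in\Gamma_\tau y_0$ with $\delta(y_j,v_j)<\epsilon$. Then $y_j\in\mathcal C_2$ and $\delta(y_j,v_{j+1})<r/2$. Equations (A3) and (A4) give $y_{j+1}\in\Gamma_\tau y_0$ with $\delta(y_{j+1},v_{j+1})<\epsilon$. By induction, $y_m\in V$. The number of steps depends on $y_0$, but $\tau_1$ does not. □

---

[1] Y. Sugita and Y. Okamoto, Chem. Phys. Lett. **314**, 141 (1999).

[2] S. Nosé, J. Chem. Phys. **81**, 511 (1984).

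[3] W. G. Hoover, Phys. Rev. A **31**, 1695 (1985).

[4] F. Legoll, M. Luskin, and R. Moeckel, Arch. Ration. Mech. Anal. **184**, 449 (2007).

[5] B. Cooke and S. C. Schmidler, J. Chem. Phys. **129**, 164112 (2008).

[6] B. Leimkuhler, E. Noorizadeh, and F. Theil, J. Stat. Phys. **135**, 261 (2009).

[7] D. P. Herzog, "Exponential relaxation of the Nosé–Hoover equation under Brownian heating," Commun. Math. Sci. **16** (2018), arXiv:1804.05153.

[8] Y. Bakhtin and T. Hurth, Nonlinearity **25**, 2937 (2012).

[9] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, Ann. Inst. Henri Poincaré Probab. Stat. **51**, 1040 (2015).

[10] M. E. Tuckerman, Y. Liu, G. Ciccotti, and G. J. Martyna, J. Chem. Phys. **115**, 1678 (2001).

[11] D. P. Herzog and J. C. Mattingly, "Ergodicity and Lyapunov functions for Langevin dynamics with singular potentials," arXiv:1711.02250.

[12] P. G. Barrientos, A. Fakhari, D. Malicet, and A. Sarizadeh, "Expanding actions: minimality and ergodicity," arXiv:1307.6054.

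[13] A. Fakhari, M. Nassiri, and H. Rajabzadeh, "Stable local dynamics: expansion, quasi-conformality and ergodicity," preprint (2021).

[14] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint* (Springer, Berlin, 2004).

[15] M. Horvat and T. Prosen, J. Phys. A **37**, 3133 (2004).

[16] Y. Mori and Y. Okamoto, J. Phys. Soc. Jpn. **79**, 074001 (2010).

[17] A. Nagel, E. M. Stein, and S. Wainger, Acta Math. **155**, 103 (1985).

[18] B. Street, Rev. Mat. Iberoam. **27**, 645 (2011).

[19] E. Bierstone and P. D. Milman, Publ. Math. IHÉS **67**, 5 (1988).

[20] E. Nelson, *Topics in Dynamics I: Flows* (Princeton University Press, Princeton, 1969).
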